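\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{THEOREM}[section]
\newtheorem{corol}[theorem]{COROLLARY}
\newtheorem{lemma}[theorem]{LEMMA}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{DEFINITION}

\newcommand{\ints}{\mathbb Z}
\newcommand{\linrf}{\textsc{LinRF}^{\rho}(\ints)}
\newcommand{\fr}[1]{\langle #1\rangle}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\out}{\mathit{out}}

\title{Linear Ranking Is Undecidable for\\ Integer Lasso Programs with Two Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lasso program is a single-path linear-constraint loop with a precondition. Whether such a program has a linear ranking function was recently shown to be undecidable. We prove that, over the integers, two variables suffice. There is one fixed deterministic loop, with two variables and five inequalities, for which the question is $\Pi^0_1$-hard when the precondition specifies one variable and leaves the other free. This holds although the loop terminates from every state in logarithmically many steps. Changing one inequality gives a two-variable loop whose termination under such preconditions is undecidable. With a third variable, the ranking problem becomes $\Sigma^0_2$-complete, and so is as hard as with any number of variables. For one integer variable we show that the ranking problem is recursively enumerable, and that it is decidable if a Collatz-type conjecture of Carelli holds. Two is therefore the least number of integer variables for which no complete synthesis procedure exists.
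\end{abstract}

\section{Introduction}

\begin{figure}[t]
\centering
\begin{tabular}{c@{\qquad}c}
$\begin{array}{l}
x := c\,y+n;\\
\mathit{while}~y\ge0~\mathit{do}\\
\quad e := y \bmod B;\\
\quad d := ((x+2M)\bmod A)-2M;\\
\quad \mathit{assume}~e\le 2;\\
\quad \mathit{assume}~M(e-2)\le d\le M(e-1);\\
\quad x := (d-x)/A;\ \ y := (y-e)/B
\end{array}$
&
$\begin{array}{l}
x = c\,y+n;\\
\mathit{while}~y\ge0~\mathit{do}\\
\quad 0\le y-By'\le 2,\\
\quad x+Ax'\ge M(y-By'-2),\\
\quad x+Ax'\le M(y-By'-1)\\
\ \\ \
\end{array}$\\
(a)&(b)
\end{tabular}
\caption{The loop $L$, written with assignments (a) and with linear constraints (b). A failed \emph{assume} ends the computation. For suitable constants $M,A,B,c$, it is undecidable, given $n$, whether this program has a linear ranking function.}
\label{fig:loop}
\end{figure}

Many termination provers reduce their task to the analysis of \emph{lassos}: loops whose body is a conjunction of linear constraints, entered under a precondition~\cite{CPR06}. The simplest termination argument for a lasso is a linear ranking function (LRF). When the precondition is ignored, the existence of an LRF can be decided in polynomial time over the rationals~\cite{PR04} and is coNP-complete over the integers~\cite{BG14}.

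Ben-Amram~\cite{BA14} studied the problem in which the function only has to rank the transitions that are reachable from the precondition. He proved it EXPSPACE-hard over the integers, even when the precondition just assigns values to some of the variables. He asked whether it is decidable, how it compares with termination and reachability, and what happens when the number of variables is fixed. The first question has since been answered: Zhao, Zhao and Gan~\cite[Theorem~56]{ZZG26} show that the existence of an LRF for a polyhedral initial set is $\Sigma^0_2$-complete. Termination of integer loops from all states has also been proved undecidable, even in a fixed dimension~\cite{KOW27,ZZG26}. That dimension is large, because the reductions spend a variable on each edge of a control graph.

One might therefore still hope for complete methods for loops with few variables. A single-path loop with two variables seems too small to compute. If both variables hold unbounded data, there is no room for a program counter, and the same convex constraint applies in every iteration.

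We show that over the integers this hope fails already for two variables. The loop $L$ of Figure~\ref{fig:loop} divides each of its variables by a constant and compares the two remainders. It is deterministic, and it stops from every state after logarithmically many iterations. Nevertheless, for one fixed choice of its constants, the set of $n$ for which it has an LRF is $\Pi^0_1$-hard, and hence not recursively enumerable.

The proof uses the precondition to make $x$ and $y$ two views of the same string of digits. Since $B=A^k$, the loop scans this string with two heads, one of which moves $k$ times as fast as the other. The digits between the heads serve as a queue. The program of a queue machine is stored in the coefficient $c$: multiplication by $c$ is a convolution, so each digit of $x$ is a linear form, of our choice, in a window of digits of $y$.

We obtain four results, all for integer loops with preconditions. The first is the undecidability of linear ranking with two variables (Theorem~\ref{thm:main}). The second is the undecidability of termination with two variables (Theorem~\ref{thm:term}). The third is $\Sigma^0_2$-completeness of linear ranking with three variables (Theorem~\ref{thm:three}). The fourth explains why the number two is the right one: with one variable, an LRF can be found whenever it exists, and the problem is decidable under a conjecture of Carelli (Theorem~\ref{thm:one}). Only this last clause is conditional.

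\section{Preliminaries}

This section fixes our terminology for loops and ranking functions, which follows~\cite{BA14}, and describes the machines from which we reduce.

\subsection{Loop representation}

A \emph{single-path linear-constraint loop with a precondition} has the form
\[
C\mathbf x\le\mathbf c;\quad \mathit{while}~(G\mathbf x\le\mathbf g)~\mathit{do}~
U\begin{pmatrix}\mathbf x\\ \mathbf x'\end{pmatrix}\le\mathbf u ,
\]
with integer matrices and vectors. Its three parts are the precondition, the guard and the update. Throughout the paper, \emph{states are integer vectors}. A \emph{transition} is a pair of states $(\mathbf x,\mathbf x')$ that satisfies the guard and the update; $\mathbf x$ is its \emph{source} and $\mathbf x'$ its \emph{target}. The loop is \emph{deterministic} if every state is the source of at most one transition.

A \emph{computation} is a sequence of consecutive transitions that starts in a state satisfying the precondition. A transition is \emph{reachable} if it occurs in a computation. The loop \emph{terminates} if it has no infinite computation. A precondition that fixes the values of some variables and leaves the others free is called a \emph{partially-specified input}.

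\subsection{Ranking functions}

\begin{definition}
An affine function $\rho$ with rational coefficients is a \emph{linear ranking function} (LRF) for a loop with a precondition if every reachable transition $(\mathbf x,\mathbf x')$ satisfies
\[
\rho(\mathbf x)\ge0\qquad\text{and}\qquad \rho(\mathbf x)-\rho(\mathbf x')\ge1 .
\]
The problem $\linrf$ asks whether a given loop with a precondition has an LRF.
\end{definition}

The reachable transitions can be enumerated. So the statement that a given $\rho$ is an LRF is $\Pi^0_1$, and $\linrf$ belongs to $\Sigma^0_2$.

\subsection{Queue machines}

A \emph{queue machine} has a finite set $Q$ of states, an initial state $q_0$, a finite alphabet $\Gamma$ and a function $\delta:Q\times\Gamma\to Q\times\Gamma^*$. It starts with its input in the queue. In a \emph{step of type $(q,g)$}, the machine is in state $q$ and removes the letter $g$ from the front of the queue. If $\delta(q,g)=(q',u)$, it then appends $u$ to the queue and moves to $q'$. Some of the types are designated as \emph{marked}.

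Let $W_0,W_1,\dots$ be the standard list of recursively enumerable sets. The set $\{i\mid W_i=\emptyset\}$ is $\Pi^0_1$-complete, and $\{i\mid W_i\text{ is finite}\}$ is $\Sigma^0_2$-complete~\cite{Soare}. Hardness always refers to computable many-one reductions. The universality of queues goes back to Post~\cite{Post}, and we use it in the following form.

\begin{lemma}\label{lem:machine}
There are a queue machine $\mathcal U$ and a computable sequence of words $w^{(i)}$ such that, on input $w^{(i)}$, the queue is never empty and the number of marked steps is $|W_i|$.
\end{lemma}

\begin{proof}
Take a one-tape Turing machine that runs forever on input $i$, enumerates $W_i$ without repetitions, and spends one step in a designated state for each element. Write a configuration as a word $C$ in which the scanned cell carries the state. Let $C'$ be the next configuration, with one more cell at each end. Each letter of $C'$ depends on at most three adjacent letters of $C$. Hence a deterministic finite transducer can read $C\#$, write $C'\#$ and return to its initial state. While doing so it can remember whether $C$ contains the designated state. Let $\delta$ be this transducer, and mark the steps that read $\#$ after the designated state was seen. Let $w^{(i)}$ be the initial configuration followed by $\#$.
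\end{proof}

\section{Loops with Two Variables}
\label{sec:two}

The main result of the paper is the following.

\begin{theorem}\label{thm:main}
There is a deterministic integer loop on two variables $u,y$, whose guard and update together consist of five inequalities, such that:
\begin{enumerate}
\item from every state $(u,y)$, the loop stops within $O(\log(2+|u|+|y|))$ steps;
\item the set of $n\in\ints$ for which the loop has an LRF under the precondition $u=n$ is $\Pi^0_1$-hard.
\end{enumerate}
\end{theorem}

We first write the run of $\mathcal U$ as an infinite word $\eta$ over the digits $1$ and $2$. We then give linear conditions that relate the digit at position $t$ to the digits near position $t/k$. They force a word to follow $\eta$, and they permit the digit $0$ only in response to a marked step. Finally we show that the loop $L$ checks exactly these conditions on the digits of $y$.

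Fix an input $w=w_0\cdots w_{m-1}$ from Lemma~\ref{lem:machine}. The constants $p,J,k,K,M,A,B,c$ and the linear forms defined below depend only on $\mathcal U$, and not on $w$.

\subsection{The history word}

\paragraph{Frames.}
Assume that $Q$ and $\Gamma$ are disjoint, and let $\bot$ be a new symbol, meaning ``no letter''. Put $p=3+2(|Q|+|\Gamma|+1)$ and fix a bijection
\[
\pi: Q\cup\Gamma\cup\{\bot\}\to\{3,5,\dots,p-2\}.
\]
For $q\in Q$ and $g\in\Gamma\cup\{\bot\}$, the \emph{frame} $\fr{q,g}$ is the word with positions $0,\dots,p-1$ that has the digit $2$ at $0,1,\pi(q),\pi(g)$ and the digit $1$ elsewhere. Its digits sum to $p+4$. In a concatenation of frames, two adjacent $2$'s occur only at the start of a frame. We call the positions in $\pi(Q)$ \emph{state positions}.

A frame $F=\fr{q,g}$ is \emph{proper} if $g\ne\bot$. In this case we define $(\nxt(F),\out(F))=\delta(q,g)$, and we call $F$ \emph{marked} if $(q,g)$ is marked. A frame $F=\fr{q,\bot}$ is unmarked and has $\nxt(F)=q$.

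\paragraph{Tests.}
With every frame $F$ we associate the following conditions on a word $G\in\{0,1,2\}^p$, which is meant to come after $F$:
\begin{align}
&G_0+\dots+G_{p-1}=(p+4)\,G_2, \label{eq:sum}\\
&G_{\pi(q)}=2G_2\ \text{ for } q=\nxt(F),\qquad G_{\pi(q)}=G_2\ \text{ for all other } q\in Q,\label{eq:state}\\
&G_2\ge1\quad\text{(included only if $F$ is unmarked).}\label{eq:alive}
\end{align}
Write them as finitely many inequalities $\varphi(G)\le\theta$, where $\varphi$ is a linear form with integer coefficients and $\theta\in\{0,-1\}$. These are the \emph{tests of $F$}. Every frame with state $\nxt(F)$ passes them. If $F$ is marked, the all-zero word passes them too.

\paragraph{Slots and rounds.}
Make a list of \emph{slots}, numbered $0,\dots,J-1$, that contains:
\begin{itemize}
\item a \emph{plain} slot, which has number $0$;
\item for every proper frame $F$, with $\out(F)=g_1\cdots g_l$, the \emph{output} slots $(F,g_1),\dots,(F,g_l)$, in this order;
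\item for every marked frame $F$, a \emph{mark} slot;
\item for every frame $F$ and each of its tests $\varphi\le\theta$, a \emph{test} slot $(F,\varphi,\theta)$;
\item one more plain slot, if it is needed to make $J$ even.
\end{itemize}
Let $k=pJ$, an even number.

The \emph{history word} $\eta=\eta_{-2p}\eta_{-2p+1}\cdots$ will be a concatenation of frames $F_{-2},F_{-1},F_0,\dots$, where $F_i$ starts at position $ip$. For $s\ge0$, \emph{round $s$} consists of the positions $ks,\dots,ks+k-1$. It contains one frame for each slot: $F_{Js+j}$ is in slot $j$. If $s=(i+2)p$, we say that round $s$ \emph{reads} $F_i$. A round whose number is not divisible by $p$ reads nothing. Each $F_i$ is read in exactly one round, and that round lies to its right.

We can now define the frames by induction. Let $F_{-2}=F_{-1}=\fr{q_0,\bot}$. For $i=Js+j\ge0$, with $0\le j<J$, let $F_i=\fr{\nxt(F_{i-1}),g}$, where
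\[
g=\begin{cases}
w_{s-m}&\text{if $j=0$ and $m\le s<2m$,}\\
g'&\text{if $j$ is an output slot $(F,g')$ and round $s$ reads a frame equal to $F$,}\\
\bot&\text{otherwise.}
\end{cases}
\]

\begin{lemma}\label{lem:history}
The $l$th proper frame of $\eta$ is $\fr{q,g}$, where $(q,g)$ is the type of the $l$th step of $\mathcal U$ on $w$.
\end{lemma}

\begin{proof}
Let $P_1,P_2,\dots$ be the proper frames, from left to right. An output slot yields a letter only if an earlier frame is proper, so $P_1$ is $F_{Jm}$. Hence no output slot yields a letter before round $(Jm+2)p>2m$, and by then all of $w$ has been placed. Frames are read in order, so the letters of $P_1,P_2,\dots$ spell
\[
w\;\out(P_1)\;\out(P_2)\cdots .
\]
The other frames do not change the state. Thus $P_1$ has state $q_0$, and $P_{l+1}$ has state $\nxt(P_l)$.

Suppose that $P_1,\dots,P_l$ describe the first $l$ steps. Then $w\,\out(P_1)\cdots\out(P_l)$ lists the letters that have entered the queue so far. The queue is not empty, so this word has an $(l+1)$st letter. It is both the letter removed in the next step and the letter of $P_{l+1}$.
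\end{proof}

If a round reads a marked frame $F$, we call position $2$ of the mark slot of $F$ in that round an \emph{exit}. By Lemma~\ref{lem:history}, \emph{the number of exits equals the number of marked steps}.

\subsection{Linear conditions on digits}

We define $k$ homogeneous linear forms $\ell_0,\dots,\ell_{k-1}$ in a \emph{window} $v=(v_0,\dots,v_{2p-1})\in\{0,1,2\}^{2p}$. Let $G=(v_p,\dots,v_{2p-1})$ be the second half of $v$. For a frame $F=\fr{q,g}$, put
\[
h_F(v)=v_0+v_1+v_{\pi(q)}+v_{\pi(g)},\qquad f_F(v)=2h_F(v)-15v_2 .
\]
Both depend only on the first half of $v$. Choose an integer $K$ such that $|\varphi|\le K-2$ on $\{0,1,2\}^p$ for all tests.

The form $\ell_{jp+i}$ belongs to position $i$ of slot $j$. By default it is
\[
\frac{v_0}{32}\ \text{ if } i\in\{0,1,\pi(\bot)\},\qquad
0\ \text{ if $i$ is a state position},\qquad
-\frac{v_0}{32}\ \text{ otherwise.}
\]
The exceptions are these:
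\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
slot & position & form\\ \hline
output slot $(F,g)$ & $\pi(g)$ & $f_F(v)/32$\\
output slot $(F,g)$ & $\pi(\bot)$ & $-f_F(v)/32$\\
mark slot of $F$ & $2$ & $-h_F(v)/8$\\
test slot $(F,\varphi,\theta)$ & $0$ & $\bigl(Kh_F(v)+\varphi(G)\bigr)/(8K+\theta)$
\end{tabular}
\end{center}
We refer to the forms in the last row as \emph{test forms}. The input enters through finitely many offsets: for $0\le i<m$, let
\[
o_{k(m+i)+\pi(w_i)}=\tfrac12,\qquad o_{k(m+i)+\pi(\bot)}=-\tfrac12,
\]
and let $o_t=0$ for all other $t$.

Consider a finite or infinite word $\mathbf e=e_0e_1\cdots$ over $\{0,1,2\}$. Extend it to the left by $e_i=\eta_i$ for $-2p\le i<0$ and, if it is finite, to the right by zeros. The \emph{window of round $s$} is $(e_{s-2p},\dots,e_{s-1})$. For $t=ks+r\ge0$, with $0\le r<k$, the \emph{signal} at $t$ is
\[
\sigma_t(\mathbf e)=\ell_r(e_{s-2p},\dots,e_{s-1})+o_t .
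\]
Note that it depends only on digits at positions smaller than $t$.

\begin{definition}
A word $\mathbf e$ over $\{0,1,2\}$ of length $T\le\infty$ is \emph{admissible} if
\[
e_t-2\le\sigma_t(\mathbf e)\le e_t-1\qquad\text{for all } 0\le t<T .
\]
It is \emph{weakly admissible} if $e_t-2\le\sigma_t(\mathbf e)\le1$ for all $0\le t<T$.
\end{definition}

Admissible words are weakly admissible. The following table shows which digits a signal allows.
\begin{center}
\begin{tabular}{l|ccccc}
signal & $-1$ & in $(-1,0)$ & $0$ & in $(0,1]$ & above $1$\\ \hline
admissible & $0,1$ & $1$ & $1,2$ & $2$ & none\\
weakly admissible & $0,1$ & $0,1$ & $0,1,2$ & $0,1,2$ & none
\end{tabular}
\end{center}
Informally, the signals dictate the letter of each frame and leave its state to be guessed. The guess is tested much later, when the window arrives at that frame.

Call round $s$ \emph{faithful} for $\mathbf e$ if the first half of its window agrees with $\eta$, that is, if $e_i=\eta_i$ for $s-2p\le i<s-p$.

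\begin{lemma}\label{lem:signals}
Let $\mathbf e$ be any word over $\{0,1,2\}$, and let $v$ be the window of round $s$.
\begin{enumerate}
\item\label{it:bound} All signals satisfy $|\sigma_t(\mathbf e)|\le2$.
\item\label{it:kill} Some signal of round $s$ exceeds $1$ if and only if there is a frame $F$ such that $h_F(v)=8$ and the second half of $v$ fails a test of $F$.
\item\label{it:sign} Suppose that round $s$ is faithful, and let $t$ be a position in it. If $t\bmod p$ is a state position, then $\sigma_t(\mathbf e)=0$. Otherwise, $\sigma_t(\mathbf e)>0$ if $\eta_t=2$, and $-1\le\sigma_t(\mathbf e)<0$ if $\eta_t=1$. Moreover, $\sigma_t(\mathbf e)=-1$ if and only if $t$ is an exit.
\end{enumerate}
\end{lemma}

\begin{proof}
On every window we have $0\le h_F\le8$ and $|f_F|\le30$. Nonzero offsets are added only to the forms $\pm v_0/32$. Hence every signal that does not come from a test form lies in $[-1,1]$.

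A test form has absolute value at most $(9K-2)/(8K-1)\le2$. If $h_F(v)\le7$, its numerator is at most $8K-2$, so its value is below $1$. If $h_F(v)=8$, its value exceeds $1$ exactly when $\varphi(G)>\theta$. This proves (\ref{it:bound}) and~(\ref{it:kill}).

For (\ref{it:sign}), the first half of $v$ is a factor of $\eta$. So $v_0,v_2\in\{1,2\}$ and $h_F(v)\ge4$ for all $F$. The equality $h_F(v)=8$ requires $v_0=v_1=2$, which means that the window starts at the beginning of a frame. The other two summands then say that this frame is $F$. Thus there are two cases:
\begin{itemize}
\item round $s$ reads $F$, and then $h_F(v)=8$, $v_2=1$ and $f_F(v)=1$;
\item round $s$ does not read $F$, and then $4\le h_F(v)\le7$ and $f_F(v)\le-1$.
\end{itemize}
Outside the state positions, the default forms are positive where a frame $\fr{q,\bot}$ has a $2$, and negative where it has a $1$. An output slot $(F,g)$ reverses the signs at $\pi(g)$ and $\pi(\bot)$ exactly when the round reads $F$. The offsets do the same for the input letters. This matches the definition of $\eta$.

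A test form is positive, since $4K>K-2$, and it stands at position $0$, where $\eta$ has a $2$. The form $-h_F/8$ stands at position $2$, where $\eta$ has a $1$. It lies in $[-1,-\frac12]$ and equals $-1$ exactly when the round reads $F$. All other negative signals are greater than $-1$.
\end{proof}

The next lemma is the core of the reduction.

\begin{lemma}\label{lem:sound}
\
\begin{enumerate}
\item\label{it:honest} The word $\eta_0\eta_1\cdots$ is admissible. If $t$ is an exit, then $\eta_0\cdots\eta_{t-1}0$ is admissible.
\item\label{it:strict} Let $\mathbf e$ be admissible, of length $T$, and let $t<T$. Then $\sigma_t(\mathbf e)\le-1$ if and only if $t$ is an exit. In particular, $e_t=0$ only if $t$ is an exit.
\item\label{it:weak} There is an infinite weakly admissible word with only finitely many nonzero digits if and only if $\eta$ contains a marked frame.
\end{enumerate}
\end{lemma}

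\begin{proof}
(\ref{it:honest}) All rounds are faithful for $\eta$, and each $F_{i+1}$ passes the tests of $F_i$. So the first claim follows from Lemma~\ref{lem:signals}. The second follows because the signal at an exit is $-1$.

For the other two parts we use the following claim.

\smallskip\noindent
\emph{Claim. Let $\mathbf e$ be weakly admissible, of length $T$, and suppose that some $t<T$ lies in an unfaithful round. Then $\eta$ contains a marked frame, and $\mathbf e$ is not admissible.}
\smallskip

Let $s$ be the round of $t$. Let the first difference between $\mathbf e$ and $\eta$ occur within the frame $F_i$; necessarily $i\ge0$. Put $G=e_{ip}\cdots e_{ip+p-1}$, so that $G\ne F_i$, and put $s^*=(i+1)p$. Since round $s$ is unfaithful, we have $ip<s-p$, that is, $s^*<s$. Hence all positions of $G$, and all positions of round $s^*$, are smaller than $T$.

Every round up to and including $s^*$ is faithful, since the first half of its window ends before position $ip$. The positions of $G$ are smaller than $s^*$, so they lie in such rounds. By Lemma~\ref{lem:signals}(\ref{it:sign}) and weak admissibility,
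\begin{equation}\label{eq:below}
G_j\le (F_i)_j\quad\text{whenever $j$ is not a state position.}
\end{equation}
In particular $G_2\le1$. The window of round $s^*$ is $F_{i-1}G$, and no signal of this round exceeds $1$. By Lemma~\ref{lem:signals}(\ref{it:kill}), $G$ passes the tests of $F_{i-1}$.

Suppose that $G_2=1$. By \eqref{eq:state}, $G$ agrees with $F_i$ at the state positions. By \eqref{eq:sum}, it has the same digit sum as $F_i$. Together with \eqref{eq:below}, this gives $G=F_i$, a contradiction.

So $G_2=0$. Then $F_{i-1}$ is marked, by \eqref{eq:alive}, and $G$ is all zero, by \eqref{eq:sum}. The signal at position $ip$ is positive while $e_{ip}=0$, so $\mathbf e$ is not admissible. This proves the claim.

\smallskip
(\ref{it:strict}) By the claim, $t$ lies in a faithful round. Apply Lemma~\ref{lem:signals}(\ref{it:sign}).

(\ref{it:weak}) An infinite word that is eventually zero has unfaithful rounds, so the claim gives one direction. Conversely, let $F_i$ be marked, and let $\mathbf e$ be $F_0\cdots F_i$ followed by infinitely many zeros. For $t<(i+1)p$, the required inequalities hold by part~(\ref{it:honest}). For larger $t$ we need $-2\le\sigma_t(\mathbf e)\le1$. The lower bound always holds. For the upper bound, let a window $v$ satisfy $h_F(v)=8$. It starts with two $2$'s, so its first half is some $F_j$ with $j\le i$, and $F=F_j$. Its second half is $F_{j+1}$ if $j<i$, and is all zero if $j=i$. In both cases it passes the tests of $F$. By Lemma~\ref{lem:signals}(\ref{it:kill}), no signal exceeds $1$.
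\end{proof}

\subsection{From digits to a loop}

Let $M$ be a positive even integer that clears all denominators in the forms, and write $M\ell_r(v)=\sum_j D_{r,j}v_j$. Then every $M\sigma_t(\mathbf e)$ is an integer. Define
\[
A=4M+1,\qquad B=A^k=(-A)^k,\qquad
c=\sum_{r=0}^{k-1}\sum_{j=0}^{2p-1}D_{r,j}\,(-A)^{\,r+k(2p-j)} .
\]
The number $c$ is divisible by $B$. It is also nonzero. Indeed, the exponents in the sum are distinct, the $D_{r,j}$ are not all zero, and $|D_{r,j}|\le M<A$ because $|\ell_r|\le2$ on $\{0,1,2\}^{2p}$.

Let $\varepsilon$ be the empty word, and put
\[
n_w=\sum_{t\ge0}M\sigma_t(\varepsilon)\,(-A)^t .
\]
The terms vanish from round $\max(2p,2m)$ on, so $n_w$ is an integer computable from $w$.

For $i\ge0$, the digit $e_i$ is entry $j$ of the window of round $i+2p-j$. Its total contribution to $\sum_t M\sigma_t(\mathbf e)(-A)^t$ is therefore $e_iB^ic$. By linearity, every finite word $\mathbf e$ of length $T$ satisfies
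\begin{equation}\label{eq:conv}
c\sum_{i=0}^{T-1}e_iB^i+n_w=\sum_{t\ge0}M\sigma_t(\mathbf e)\,(-A)^t .
\end{equation}
In words, the signals, scaled by $M$, are the base-$(-A)$ digits of $cy+n_w$ when $\mathbf e$ lists the base-$B$ digits of $y$.

We use $e$ and $d$ as abbreviations for the linear expressions $y-By'$ and $x+Ax'$. Define two loops on the variables $x,y$:
\begin{align*}
L:&\quad \mathit{while}~y\ge0~\mathit{do}\quad 0\le e\le2,\quad M(e-2)\le d\le M(e-1);\\
L':&\quad \mathit{while}~y\ge0~\mathit{do}\quad 0\le e\le2,\quad M(e-2)\le d\le M .
\end{align*}
In both loops $|d|\le2M$. Since $A>4M$ and $B>2$, both are deterministic.

\begin{lemma}\label{lem:arith}
Let $y_0\ge0$ have the base-$B$ digits $e_0,e_1,\dots$, starting with the least significant, and let $x_0=cy_0+n_w$. The loop $L$ makes at least $T$ transitions from $(x_0,y_0)$ if and only if $\mathbf e=e_0\cdots e_{T-1}$ is an admissible word. In that case, transition number $t$, for $0\le t<T$, has $e=e_t$ and $d=M\sigma_t(\mathbf e)$. The same holds for $L'$ and weakly admissible words.
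\end{lemma}

\begin{proof}
We use induction on $T$; the case $T=0$ is trivial. Suppose that $T$ transitions have been made as described, leading to the state $(x_T,y_T)$. Then $y_T=\lfloor y_0/B^T\rfloor\ge0$, and
\[
y_0=\sum_{i<T}e_iB^i+B^Ty_T,\qquad
x_0=\sum_{t<T}M\sigma_t(\mathbf e)(-A)^t+(-A)^Tx_T .
\]
Since $B$ divides $c$, the number $cB^Ty_T$ is divisible by $A^{T+1}$. So \eqref{eq:conv} gives
\[
x_0=cy_0+n_w\equiv\sum_{t\le T}M\sigma_t(\mathbf e)(-A)^t\pmod{A^{T+1}} .
\]
Comparing the two expressions for $x_0$, we get $x_T\equiv M\sigma_T(\mathbf e)\pmod A$.

In a transition from $(x_T,y_T)$, the value of $e$ must be $y_T\bmod B=e_T$. The value of $d$ must be congruent to $x_T$ modulo $A$ and lie in $[-2M,2M]$. By Lemma~\ref{lem:signals}(\ref{it:bound}), $M\sigma_T(\mathbf e)$ is such a value, and it is the only one. These values of $e$ and $d$ determine an integer target. So the transition exists exactly when they satisfy the constraints of the loop. After division by $M$, these constraints say that $e_T\in\{0,1,2\}$ and that the word extended by $e_T$ is (weakly) admissible at position $T$.
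\end{proof}

\begin{lemma}\label{lem:shrink}
From any state $(x,y)$, each of $L$ and $L'$ stops or reaches $(0,0)$ within $O(\log(2+|x|+|y|))$ steps. The state $(0,0)$ has no successor in $L$, and it is its own successor in $L'$.
\end{lemma}

\begin{proof}
Every transition has $0\le y'\le y/B$ and $|x'|\le(|x|+2M)/A<|x|/5+\frac12$. Hence $x'=0$ if $x=0$, and $|x'|<0.7|x|$ otherwise. The only possible successor of $(0,0)$ is therefore $(0,0)$, with $d=e=0$. These values satisfy the constraints of $L'$ and violate those of $L$.
\end{proof}

\subsection{Application to the LRF problem}

The reason for the negative base $-A$ is that it makes $x$ useless for ranking.

\begin{lemma}\label{lem:nox}
Consider $L$ with the precondition $x=cy+n_w$. If $\alpha x+\beta y+\gamma$ is nonnegative on the sources of all reachable transitions, then $\alpha=0$.
\end{lemma}

\begin{proof}
Fix $T\ge0$. For an integer $N\ge0$, start with $y_0=\sum_{i=0}^T\eta_iB^i+NB^{T+1}$. By Lemmas~\ref{lem:sound}(\ref{it:honest}) and~\ref{lem:arith}, the loop makes at least $T+1$ transitions, and their values of $e$ and $d$ do not depend on $N$. Hence, when $N$ grows by one, the source $(x_T,y_T)$ moves by the vector $\bigl(cB^{T+1}/(-A)^T,\;B\bigr)$. Letting $N$ tend to infinity, we obtain
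\[
\alpha c\,(-B/A)^T+\beta\ge0 .
\]
This holds for every $T$. Since $B/A>1$ and $c\ne0$, it follows that $\alpha=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider $L$ with the precondition $x=cy+n_w$, where $w=w^{(i)}$.

Suppose that $W_i$ is empty. Then there are no exits. By Lemmas~\ref{lem:sound}(\ref{it:strict}) and~\ref{lem:arith}, every reachable transition has $e\ge1$. Hence $y-y'=(B-1)y'+e\ge1$, and $y$ is an LRF.

Suppose that $W_i$ is not empty, and let $t$ be an exit. Start with $y_0=\sum_{j=0}^{t-1}\eta_jB^j$. By Lemmas~\ref{lem:sound}(\ref{it:honest}) and~\ref{lem:arith}, transition number $t$ exists, and it has $y=y'=0$. By Lemma~\ref{lem:nox}, an LRF would depend on $y$ alone, so it could not decrease on this transition. Hence there is no LRF.

Finally, substitute $x=u+cy$ and $x'=u'+cy'$. This is an invertible linear change of coordinates of $\ints^2$, and it does not depend on $w$. It preserves determinism, the number of inequalities, the existence of an LRF and the bound of Lemma~\ref{lem:shrink}. It turns the precondition into $u=n_w$.
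\end{proof}

The same proof shows that it is undecidable whether the given function $y$ is an LRF. It also limits what can be achieved with supporting invariants. An \emph{inductive invariant} is a set of states that contains the initial states and is closed under transitions. It \emph{supports} $\rho$ if $\rho$ ranks all transitions whose source is in the set. Call a class of sets \emph{effective} if its members have finite descriptions that can be enumerated, and both properties can be decided from a description. Convex polyhedra form such a class, and so do the sets definable in Presburger arithmetic.

\begin{corol}
For every effective class there is an $n$ such that the loop of Theorem~\ref{thm:main}, under the precondition $u=n$, has the LRF $y$, but no inductive invariant in the class supports any LRF.
\end{corol}

\begin{proof}
Otherwise, a search through pairs of an invariant and an affine function would enumerate $\{i\mid W_i=\emptyset\}$.
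\end{proof}

\subsection{Ranking versus termination}

The loop $L$ always terminates, so the difficulty in Theorem~\ref{thm:main} is not inherited from termination. The loop $L'$ shows that termination is undecidable with two variables as well.

\begin{theorem}\label{thm:term}
There is a deterministic integer loop on two variables $u,y$, with five inequalities, such that the set of $n\in\ints$ for which it terminates under the precondition $u=n$ is $\Pi^0_1$-complete. The loop fails to terminate exactly when the state $(0,0)$ is reachable.
\end{theorem}

\begin{proof}
Take $L'$, with the same change of coordinates as before. By Lemma~\ref{lem:shrink}, there is an infinite computation if and only if $(0,0)$ is reachable. This gives membership in $\Pi^0_1$.

Now let $n=n_w$, where $w=w^{(i)}$. By Lemma~\ref{lem:arith}, infinite computations correspond to infinite weakly admissible words that are base-$B$ expansions of natural numbers, that is, to those with finitely many nonzero digits. By Lemmas~\ref{lem:sound}(\ref{it:weak}) and~\ref{lem:history}, such a word exists if and only if $W_i\ne\emptyset$.
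\end{proof}

\section{Loops with Three Variables}

One more variable brings the ranking problem up to its general upper bound.

\begin{theorem}\label{thm:three}
There is a deterministic integer loop on three variables $u,y,z$, with seven inequalities, that terminates from every state, and such that the set of $n\in\ints$ for which it has an LRF under the precondition $u=n\wedge z=0$ is $\Sigma^0_2$-complete.
\end{theorem}

\begin{proof}
Add to $L$ a variable $z$, initially $0$, and the constraints
\[
0\le M-d-2M(z'-z)\le2M-1 .
\]
They say that $z'-z=\lfloor(M-d)/(2M)\rfloor$, so they neither block a transition nor introduce a choice. Since $-2M\le d\le M$, we have $z'=z+1$ if $d\le-M$, and $z'=z$ otherwise.

Take the precondition $x=cy+n_w\wedge z=0$, where $w=w^{(i)}$. By Lemmas~\ref{lem:sound}(\ref{it:strict}) and~\ref{lem:arith}, the value of $z$ after $t$ transitions of any computation is the number of exits smaller than $t$. We show that an LRF exists if and only if $W_i$ is finite.

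Suppose that $W_i$ is finite, and let $\rho=y-z+|W_i|$. This function is nonnegative on all reachable sources. On every transition, $y$ does not increase and $z$ does not decrease. If $e\ge1$, then $y$ decreases. If $e=0$, then $d\le-M$, so $z$ increases. Thus $\rho$ is an LRF.

Suppose that $W_i$ is infinite and that $\rho=\alpha x+\beta y+\zeta z+\gamma$ is an LRF. The proof of Lemma~\ref{lem:nox} still gives $\alpha=0$, because the value of $z$ after $T$ transitions does not depend on $N$. At the $l$th exit, the proof of Theorem~\ref{thm:main} provides a reachable transition with
\[
y=y'=0,\qquad z=l-1,\qquad z'=l .
\]
Hence $\zeta\le-1$, and $\zeta(l-1)+\gamma\ge0$ for all $l\ge1$. This is impossible.

The substitution $x=u+cy$ completes the proof.
\end{proof}

Reachability is recursively enumerable. So with three variables, $\linrf$ cannot be decided even with an oracle for reachability in loops of arbitrary dimension.

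\section{Loops with One Variable}

We now show that Theorem~\ref{thm:main} has no analogue for one variable. The one-variable problem is not trivial. Consider the following loop from~\cite{Car26}:
\[
\mathit{while}~x\ge3~\mathit{do}~4x-2\le3x'\le4x-1 .
\]
It is deterministic and increases $x$, so under the precondition $x=n$ it has an LRF exactly when it stops. Whether it always stops is an open case of the following conjecture.

\medskip\noindent
\textbf{Reachability Conjecture} (Carelli~\cite[Conjecture~16]{Car26}).
\emph{Let $a,m,d$ be integers with $d\ge2$, $m\ne0$ and $\gcd(m,d)=1$. Every unbounded integer orbit of the map $x\mapsto\lfloor(mx-a)/d\rfloor$ contains an $x$ with $mx\equiv a\pmod d$.}

\begin{theorem}\label{thm:one}
For integer loops with one variable and a precondition, there is a procedure that halts exactly when an LRF exists, and then outputs one. If the Reachability Conjecture holds, $\linrf$ is decidable for these loops.
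\end{theorem}

\begin{proof}
The set $I$ of initial states is an interval of $\ints$. Let $R$ be the set of reachable transitions, and let $R_j$ consist of those that occur within the first $j$ steps of a computation. Each $R_j$ is effectively definable in Presburger arithmetic. If $R_j=R_{j+1}$, then $R=R_j$.

Suppose that $R\ne\emptyset$ and that an LRF exists. Its coefficient is nonzero, and by the symmetry $x\mapsto-x$ we may take it to be positive. Then all transitions of $R$ decrease $x$, and their sources are bounded below. A source outside $I$ is smaller than some element of $I$, and hence smaller than all of them. So there are only finitely many such sources, and $R_j=R_{j+1}$ for some $j$. This is also true if $R=\emptyset$. The procedure searches for such a $j$ together with a function $\rho$ that ranks $R_j$. Both conditions are decidable.

For the second statement it suffices to enumerate the instances that have no LRF. Call a transition \emph{rising} if $x'>x$. Each of the following conditions is recursively enumerable and excludes an LRF:
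\begin{enumerate}
\item[(a)] $R$ contains a transition with $x'\ge x$ and a transition with $x'\le x$, possibly the same one;
\item[(b)] for some $j$, the sources of the rising transitions in $R_j$ are unbounded above;
\item[(c)] there is a reachable state $x_0$ such that every integer $x\ge x_0$ is the source of a rising transition.
\end{enumerate}
The same holds for the mirror images of (b) and (c). We show that if there is no LRF, one of these conditions holds. Suppose not. Since (a) fails, we may assume by symmetry that all transitions of $R$ are rising. Their sources are unbounded above, since otherwise $C-x$ would be an LRF for a large constant $C$.

Add the constraint $x'\ge x+1$ to the loop; this does not change $R$. There is an $X$ such that, for all $x\ge X$, the constraints reduce to $\mathit{lo}(x)\le x'\le\mathit{hi}(x)$. Here $\mathit{lo}$ is an affine function of slope at least $1$, and $\mathit{hi}$ is either $+\infty$ or the affine function given by one of the constraints. If $\mathit{hi}-\mathit{lo}$ is infinite or tends to infinity, then (c) holds. It cannot tend to $-\infty$, because there are arbitrarily large sources. So the two functions have the same slope $m/d\ge1$, written in lowest terms with $d\ge1$. The transitions with $x\ge X$ are then the integer solutions of
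\[
a+1\le mx-dx'\le a+h ,
\]
for some integers $a$ and $h\ge1$. If $h\ge d$, then (c) holds again. Therefore $h<d$, and $d\ge2$. Each such transition has $x'=\lfloor(mx-a)/d\rfloor$ and $mx\not\equiv a\pmod d$. By the conjecture, from every state $x\ge X$ the loop makes only finitely many transitions.

It remains to see where computations enter the region $x\ge X$. Only finitely many initial states in this region are sources, because (b) fails for $j=1$. A transition with source below $X$ has its target below $\mathit{hi}(X)$. So there are finitely many entry points, each followed by a single finite computation. The sources of $R$ are thus bounded above, a contradiction.
\end{proof}

\section{Related work}

Ben-Amram, Genaim and Masud~\cite{BGM12} proved that termination of integer loops with a precondition is EXPSPACE-hard. Their simulation of Petri nets, with one flag variable for each transition, also underlies the integer bounds of~\cite{BA14}. The recent undecidability proofs for termination from all states, by Karimov, Ouaknine and Worrell~\cite{KOW27} and by Zhao, Zhao and Gan~\cite{ZZG26}, use such flags as well, and build on a construction of Wang and Tan~\cite{WT26}. Those results need no precondition, whereas Theorem~\ref{thm:term} does.

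The paper~\cite{ZZG26} also contains the $\Sigma^0_2$ classification of linear ranking with polyhedral initial sets, and an example of an LRF that has no supporting polyhedral invariant. The contribution of Theorem~\ref{thm:three} is that one fixed terminating loop with three variables attains this degree. We know of no earlier undecidability result for single-path integer loops with two or three variables.

In low dimension, Guilmant et al.~\cite{GLOW24} proved that termination from all states is decidable for two real variables, and this has since been extended to every dimension~\cite{KOW26}. Carelli~\cite{Car26} showed that termination from all states is decidable for one integer variable, assuming the conjecture stated above. The second half of the proof of Theorem~\ref{thm:one} adapts the distinction made there between thick and thin polyhedra. The survey~\cite{BGOW26} covers the wider area, including methods that synthesize an LRF together with a supporting invariant.

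Several ingredients of our construction have precedents. Division by a constant is a familiar use of integer linear constraints~\cite{BG14}. Comparing position $t$ of a word with position $2t$ is a classical source of undecidability, as in Robinson's result on the monadic theory of successor and doubling~\cite{Rob58}. The clock of~\cite{KOW27} uses variables whose growth rates are different powers of one base. Dube~\cite{Dube93} and Jolivet and Kari~\cite{JK14} encode words in the digits of two coordinates to obtain undecidable properties of planar self-affine sets. Their systems choose among several affine maps with different linear parts. Our loops have a single linear part and a convex set of digit pairs, and the program is carried by the slope of the initial line.

\section{Concluding Remarks}

Over the integers, both linear ranking and termination are undecidable for lasso programs with two variables. The loops are fixed and deterministic, and the precondition specifies one variable and leaves one free. For deterministic loops, both kinds of variable are needed to make the ranking problem $\Pi^0_1$-hard. If all variables are free, the problem is in coNP~\cite{BG14}. If all are specified, there is only one maximal computation; it must be finite if an LRF exists, and the LRF can then be found by linear programming.

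Some questions remain open. We have not determined the exact degree of $\linrf$ with two variables: it is $\Pi^0_1$-hard and belongs to $\Sigma^0_2$. Decidability with one variable still depends on the Reachability Conjecture.

Our reduction relies on remainders, so it says nothing about two-variable loops over the rationals. It also relies on the precondition to tie the two variables together, so it does not settle termination from all states for two integer variables. Nor does it show that the existence of a polyhedral invariant supporting an LRF is undecidable in the plane. That problem is recursively enumerable, and a decision procedure for it in dimension two would be a useful complement to the present results.

\end{document}
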